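# A SHORT PROOF OF THE GRIBONVAL–NIELSEN EMBEDDINGS FOR SCHAUDER BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen proved the following for a quasi-normed Schauder basis of a Banach space. If the norm lies, up to constants, between the $\ell_{q,\infty}$ and $\ell_{p,1}$ norms of the coefficients, then the classes of best $m$-term approximation satisfy

$$\mathcal K_s^{\tau_p}\hookrightarrow\mathcal A_s^\alpha\hookrightarrow\mathcal K_s^{\tau_q},\qquad \frac1{\tau_p}=\alpha+\frac1p,\quad \frac1{\tau_q}=\alpha+\frac1q .$$

We give a short proof which treats all $\alpha>0$ and $0<s\le\infty$ at once. It consists of two pointwise inequalities and a change of variable, and uses no interpolation, Hardy inequality or dyadic series. The same inequalities give their characterization of the greedy classes $\mathcal G_s^\alpha$ of a quasi-greedy and democratic basis.

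*Key words and phrases:* best $m$-term approximation, Schauder basis, Lorentz space, quasi-greedy basis, democratic basis, dilation.

## 1. Introduction

Let $\mathcal S=\{g_k\}_{k\ge1}$ be a Schauder basis of a real or complex Banach space $X$. We assume throughout that $\mathcal S$ is *quasi-normed*: $0<\inf_k\|g_k\|\le\sup_k\|g_k\|<\infty$. The coefficients $c(f)=\{c_k(f)\}$ of any $f\in X$ then tend to zero. Write $\sigma_m(f)$ for the distance from $f$ to the set of vectors with at most $m$ non-zero coefficients.

The decay of a sequence $a$, whose moduli have decreasing rearrangement $\{a_m^\star\}$, is measured by

$$\|a\|_{\ell_{\tau,s}(w)}:=\Big(\sum_{m\ge1}\frac{[w_m m^{1/\tau}a_m^\star]^s}{m}\Big)^{1/s},\qquad 0<\tau<\infty,\quad 0<s\le\infty,$$

with a supremum when $s=\infty$. Here $w$ is a positive weight, omitted from the notation when $w\equiv1$. For $\alpha>0$, the *approximation class* $\mathcal A_s^\alpha$ consists of the $f\in X$ for which

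$$\|f\|_{\mathcal A_s^\alpha}:=\|f\|+\|\{\sigma_m(f)\}_{m\ge1}\|_{\ell_{1/\alpha,s}}<\infty .$$

For an orthonormal basis, the work of Stechkin [8] and of DeVore and Temlyakov [3] shows that $f\in\mathcal A_s^\alpha$ exactly when $c(f)\in\ell_{\tau,s}$, where $1/\tau=\alpha+1/2$. The main theorem of Gribonval and Nielsen [6, Theorem 3.1] replaces orthogonality by the *sandwich condition*

$$\|c(f)\|_{\ell_{q,\infty}}\lesssim\|f\|\lesssim\|c(f)\|_{\ell_{p,1}},\qquad f\in X, \tag{1}$$

and places $\mathcal A_s^\alpha$ between two smoothness spaces. Their proof passes through Jackson and Bernstein inequalities and the real interpolation of Lorentz spaces.

**Remark 1.1.**

1. The constants in $\lesssim$ and $\asymp$ may depend on the basis, the weights and the exponents, but on nothing else. The symbol $\hookrightarrow$ denotes a continuous inclusion.
2. Infinite exponents are allowed in (1), although [6] defines $\ell_{\tau,s}$ only for finite $\tau$. We read $\ell_{\infty,s}$ as $\ell_\infty$. Example 5.2 explains this choice.

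More elementary arguments have appeared since [6], in more general settings. The simplest that we know are the following.

For the embedding *out of* $\mathcal A_s^\alpha$, Berasategui, Berná and García [2, Lemma 3.2] count the large coefficients that an approximant leaves untouched. They state the result for truncation quasi-greedy bases, but their argument works under (1), and we keep it.

For the embedding *into* $\mathcal A_s^\alpha$, which is the harder one, Garrigós, Hernández and de Natividade [5, Theorem 3.1] expand the greedy remainder in a series of dyadic blocks, a technique going back to Temlyakov [9]. One summation handles $s=\infty$ and the term $\|f\|$. For $s<\infty$ they replace both quasi-norms by dyadic versions and estimate a double series, using an auxiliary exponent and Minkowski's inequality. Their bases are unconditional; an extension covering Schauder bases is [2, Lemma 3.7].

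It is this second half that we simplify. We compare the greedy errors after $t$ and $2t$ terms, where $t>0$ is real. They differ by at most the norm of a single block. The substitution $t\mapsto2t$ multiplies the relevant quasi-norm by exactly $2^{-\alpha}<1$, so the second error can be absorbed by the first. No series has to be summed, and neither $s=\infty$ nor the term $\|f\|$ needs its own argument.

Absorption of this kind is familiar from good-$\lambda$ inequalities, and inequality (6) below has the shape of the one studied by Bagby and Kurtz [1]. The use of a real parameter is also standard; see for instance [7]. Our contribution is the proof obtained by combining the two. The theorems are those of [6].

Section 2 fixes notation and Section 3 proves the embeddings. In Section 4 we recover the other principal result of [6], its Theorem 5.1 on greedy classes. Section 5 contains two examples.

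## 2. Notations and definitions

**Definition 2.1.** For $M>0$, let $\mathcal K_s^\tau(M)$ be the closure in $X$ of the set of finite sums $f=\sum c_kg_k$ with $\|c(f)\|_{\ell_{\tau,s}}\le M$. The *smoothness space* $\mathcal K_s^\tau$ is the union of these sets, and

$$\|f\|_{\mathcal K_s^\tau}:=\inf\{M: f\in\mathcal K_s^\tau(M)\}.$$

**Definition 2.2.** A *greedy ordering* of $f$ is an injection $\pi:\mathbb N\to\mathbb N$ such that $|c_{\pi(k)}(f)|=c_k^\star(f)$ for all $k$. For real $t\ge0$ we put

$$G_tf:=\sum_{1\le k\le t}c_{\pi(k)}(f)\,g_{\pi(k)},\qquad \gamma_t(f):=\|f-G_tf\|,\qquad \sigma_t(f):=\sigma_{\lfloor t\rfloor}(f).$$

Thus $\sigma_t(f)\le\gamma_t(f)$, and both equal $\|f\|$ for $t<1$. As in [6], assertions about $\gamma_t$ are meant for every greedy ordering, with uniform constants.

Given $\alpha>0$ and $0<s\le\infty$, set $r:=\min(1,s)$. For a measurable function $\varphi\ge0$ of $t>0$, define

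$$N(\varphi):=\Big(\int_0^\infty[t^\alpha\varphi(t)]^s\,\frac{dt}t\Big)^{1/s},$$

with $N(\varphi):=\sup_t t^\alpha\varphi(t)$ when $s=\infty$. Like any $L_s$ quasi-norm, $N$ is monotone and satisfies Fatou's lemma, and $N^r$ is subadditive. A change of variable gives

$$N\big(\varphi(\lambda\,\cdot)\big)=\lambda^{-\alpha}N(\varphi),\qquad\lambda>0. \tag{2}$$

Put $m(t):=\lfloor t\rfloor+1$. Since $\int_{m-1}^m t^{\alpha s-1}dt\asymp m^{\alpha s-1}$ for $m\ge1$, and $\sup_{m-1<t<m}t^\alpha=m^\alpha$, the definitions of Section 1 become

$$\|f\|_{\mathcal A_s^\alpha}\asymp N\big(\sigma_t(f)\big),\qquad \|c(f)\|_{\ell_{1/\alpha,s}(w)}\asymp N\big(w_{m(t)}\,c^\star_{m(t)}(f)\big). \tag{3}$$

In the first relation, the interval $0<t<1$ supplies the term $\|f\|$.

## 3. Best $m$-term approximation under the sandwich condition

**Theorem 3.1** ([6, Theorem 3.1]). *Suppose that the quasi-normed Schauder basis $\mathcal S$ satisfies* (1) *with $1\le p\le q\le\infty$. Let $\alpha>0$ and $0<s\le\infty$, and put $1/\tau_p=\alpha+1/p$, $1/\tau_q=\alpha+1/q$. Then*

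$$\mathcal K_s^{\tau_p}\hookrightarrow\mathcal A_s^\alpha\hookrightarrow\mathcal K_s^{\tau_q}.$$

Each embedding comes from one lemma. We state the lemmas for general weights, since the proofs are the same and Section 4 uses them.

**Lemma 3.1.** *Let $w$ be a positive weight and $B$ a constant such that, for all $j\ge 1$,*

$$\|h\|\le B\,w_j\,c_1^\star(h)\quad\text{whenever $h$ has at most $j$ non-zero coefficients.} \tag{4}$$

*Then $N(\gamma_t(f))\lesssim\|c(f)\|_{\ell_{1/\alpha,s}(w)}$ for every finite sum $f$.*

**Lemma 3.2.** *Let $v$ be a positive non-decreasing weight such that*

$$v_{2j}\lesssim v_j\quad\text{and}\quad v_j\,c_j^\star(h)\lesssim\|h\|,\qquad j\ge1,\ h\in X. \tag{5}$$

*Then $\|c(f)\|_{\ell_{1/\alpha,s}(v)}\lesssim N(\sigma_t(f))$ for every $f\in X$.*

*Proof of Lemma 3.1.* Let $m=m(t)$. The interval $(t,2t]$ contains at most $m$ integers, all of them at least $m$. Hence (4), applied to $G_{2t}f-G_tf$, gives

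$$\gamma_t(f)\le\gamma_{2t}(f)+B\,w_m\,c_m^\star(f). \tag{6}$$

Apply $N^r$ and use (2):

$$N(\gamma_t(f))^r\le2^{-\alpha r}N(\gamma_t(f))^r+B^rN\big(w_{m(t)}c_{m(t)}^\star(f)\big)^r .$$

The left side is finite, because $\gamma_t(f)$ is bounded and vanishes for large $t$. Subtract the first term on the right and use (3). $\square$

*Proof of Lemma 3.2* (after [2]). Let $m=m(t)$ and $j=m-\lfloor t/2\rfloor$, so that $m\le 2j$. If $g$ has at most $\lfloor t/2\rfloor$ non-zero coefficients, then at least $j$ of the $m$ largest coefficients of $f$ are unchanged in $f-g$. Therefore

$$v_m\,c_m^\star(f)\le v_{2j}\,c_j^\star(f-g)\lesssim\|f-g\|.$$

Taking the infimum over $g$ gives $v_{m(t)}c^\star_{m(t)}(f)\lesssim\sigma_{t/2}(f)$. Apply $N$ and use (2) and (3). $\square$

*Proof of Theorem 3.1.* Take $w_j=j^{1/p}$ and $v_j=j^{1/q}$, so that $\ell_{1/\alpha,s}(w)=\ell_{\tau_p,s}$ and $\ell_{1/\alpha,s}(v)=\ell_{\tau_q,s}$. The left half of (1) gives (5). The right half gives (4): this is immediate for $p=\infty$, and follows from $\sum_{k\le j}k^{1/p-1}\le p\,j^{1/p}$ otherwise.

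By Lemma 3.1, $N(\sigma_t(f))\lesssim M$ for the finite sums in Definition 2.1 with $\tau=\tau_p$. Each $\sigma_t$ is the distance to a set, hence continuous on $X$, so Fatou's lemma extends the bound to their closure $\mathcal K_s^{\tau_p}(M)$. By (3), this is the first embedding.

Every $f$ is the limit of the partial sums of its expansion, and deleting coefficients does not increase a Lorentz quasi-norm. With Lemma 3.2 and (3), this gives

$$\|f\|_{\mathcal K_s^{\tau_q}}\le\|c(f)\|_{\ell_{\tau_q,s}}\lesssim\|f\|_{\mathcal A_s^\alpha},$$

which is the second embedding. $\square$

**Remark 3.1.** Iterating (6) would reproduce the dyadic series of [5, 9]. What makes this unnecessary is the exact constant in (2), and this is the reason for working with real $t$.

## 4. Greedy approximation with quasi-greedy bases

For a finite set $\Lambda$, write $\mathbf 1_\Lambda=\sum_{k\in\Lambda}g_k$. The basis is *democratic* if there is a constant $D$ with $\|\mathbf 1_\Lambda\|\le D\|\mathbf 1_{\Lambda'}\|$ whenever $|\Lambda|=|\Lambda'|$. It is *quasi-greedy* if $G_nf\to f$ for every $f\in X$.

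We use one external result, also used in [6]. By Wojtaszczyk's theorem [10, Theorem 1], a quasi-greedy basis admits a constant $K$ such that $\gamma_n(f)\le K\|f\|$ for all $f$ and $n\ge0$. (The way ties are broken is immaterial: apply the bound to $f+\varepsilon G_nf$ and let $\varepsilon\downarrow0$.) Applied to $f-G_tf$, it gives

$$\gamma_u(f)\le K\gamma_t(f),\qquad 0\le t\le u. \tag{7}$$

The *greedy class* $\mathcal G_s^\alpha$ and the quantity $\|f\|_{\mathcal G_s^\alpha}$ are defined like their counterparts for $\mathcal A_s^\alpha$, with $\gamma_m$ in place of $\sigma_m$. For a quasi-greedy basis, (7) shows that the decreasing rearrangement of $\{\gamma_m\}_{m\ge1}$ satisfies $K^{-1}\gamma_m\le\gamma_m^\star\le K\gamma_m$. So, as in (3),

$$\|f\|_{\mathcal G_s^\alpha}\asymp N(\gamma_t(f)). \tag{8}$$

Let $w(\mathcal S)$ be the weight $w_j=\max_{1\le i\le j}\|g_1+\dots+g_i\|$. The next lemma is known (compare [6, Lemma 5.1]). We include the standard convexity proof, whose ideas come from [10, 4].

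**Lemma 4.1.** *If $\mathcal S$ is quasi-greedy and democratic, then* (4) *and* (5) *hold with $v=w=w(\mathcal S)$.*

*Proof.* For finitely many vectors $x_k$ and numbers $0\le\lambda_k\le1$,

$$\sum_k\lambda_kx_k=\int_0^1\sum_{k:\,\lambda_k>u}x_k\,du. \tag{9}$$

Splitting real and imaginary parts according to sign, we get for all scalars $|\lambda_k|\le1$

$$\Big\|\sum_k\lambda_kx_k\Big\|\le4\max_\Gamma\Big\|\sum_{k\in\Gamma}x_k\Big\|. \tag{10}$$

By democracy, $\|\mathbf 1_\Gamma\|\le Dw_j$ when $|\Gamma|\le j$. This gives $w_{2j}\le2Dw_j$ and, by (10), inequality (4) with $B=4D$.

Now let $h\in X$ have coefficients $c_k$ and a greedy ordering $\pi$. We may assume $c_j^\star>0$. Put $\Lambda=\pi(\{1,\dots,j\})$ and $e=\sum_{k\in\Lambda}(c_k/|c_k|)g_k$. Use (9) with $x_k=c_kg_k$ and $\lambda_k=c_j^\star/|c_k|$ for $k\in\Lambda$. The $\lambda_k$ are non-decreasing along $\pi$, so each sum under the integral equals $G_jh-G_ih$ for some $0\le i\le j$. Hence $c_j^\star\|e\|\le2K\|h\|$.

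Every subsum of $e$ is a greedy remainder of $e$ for a suitable ordering, so it has norm at most $K\|e\|$. By (10), $\|\mathbf 1_\Gamma\|\le4K\|e\|$ for all $\Gamma\subset\Lambda$. Democracy then yields $w_j\le4DK\|e\|$, and thus $w_jc_j^\star\le8DK^2\|h\|$. $\square$

**Theorem 4.1** ([6, Theorem 5.1]). *For a quasi-greedy Schauder basis $\mathcal S$, consider the property*

$$\mathcal G_s^\alpha=\{f\in X:\|c(f)\|_{\ell_{1/\alpha,s}(w)}<\infty\},\qquad \|f\|_{\mathcal G_s^\alpha}\asymp\|c(f)\|_{\ell_{1/\alpha,s}(w)}. \tag{11}$$

*Each of the following statements implies the other two.*

1. *The basis is democratic.*
2. *Property* (11) *holds with $w=w(\mathcal S)$ for all $\alpha>0$ and $0<s\le\infty$.*
3. *Property* (11) *holds for one pair $(\alpha,s)$ and one positive weight with $w_{2j}\lesssim w_j$.*

*Proof.* **1 ⇒ 2 and 3.** Let $w=w(\mathcal S)$. By Lemma 4.1, $w_{2j}\lesssim w_j$ and both lemmas of Section 3 apply. A greedy ordering of $f$ is also one of the finite sum $G_nf$, and for each $t$,

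$$\lim_{n\to\infty}\gamma_t(G_nf)=\lim_{n\to\infty}\|G_nf-G_tf\|=\gamma_t(f).$$

So Fatou's lemma extends Lemma 3.1 to every $f\in X$. Together with Lemma 3.2,

$$\|c(f)\|_{\ell_{1/\alpha,s}(w)}\lesssim N(\sigma_t(f))\le N(\gamma_t(f))\lesssim\|c(f)\|_{\ell_{1/\alpha,s}(w)}. \tag{12}$$

By (8), this is (11).

**2 or 3 ⇒ 1.** Assume (11) for some $\alpha$, $s$ and any positive weight. Let $|\Lambda|=n\ge1$. The number $W_n=\|c(\mathbf 1_\Lambda)\|_{\ell_{1/\alpha,s}(w)}$ depends only on $n$, and $N(\gamma_t(\mathbf 1_\Lambda))\asymp W_n$.

Split $\Lambda$ into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. One of them, $\Gamma$, satisfies $\|\mathbf 1_\Gamma\|\ge\frac12\|\mathbf 1_\Lambda\|$. Order $\Lambda$ so that $\Gamma$ comes last. Then (7) gives

$$\frac{\|\mathbf 1_\Lambda\|}{2K}\,\chi_{(0,n/2)}(t)\le\gamma_t(\mathbf 1_\Lambda)\le K\|\mathbf 1_\Lambda\|\,\chi_{(0,n)}(t),\qquad t>0.$$

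Applying $N$, we find $\|\mathbf 1_\Lambda\|\asymp n^{-\alpha}W_n$. The right side depends only on $n$, so $\mathcal S$ is democratic. $\square$

**Remark 4.1.** The chain (12) also shows that $\mathcal A_s^\alpha=\mathcal G_s^\alpha$ for every quasi-greedy and democratic basis. Results of this kind for wider classes of bases are given in [2].

## 5. Examples

**Example 5.1.** For an orthonormal basis, $\|f\|=\|c\|_{\ell_2}$ with $c=c(f)$. We have $j^{1/2}c_j^\star\le\|c\|_{\ell_2}$, and therefore

$$\|c\|_{\ell_2}^2=\sum_j(j^{1/2}c_j^\star)(j^{-1/2}c_j^\star)\le\|c\|_{\ell_2}\|c\|_{\ell_{2,1}}.$$

So (1) holds with $p=q=2$, and Section 3 proves the theorem of Stechkin, DeVore and Temlyakov.

**Example 5.2.** Theorem 3.1 would be false at $p=\infty$ if $\|c\|_{\ell_{\infty,1}}$ were read as $\sum_kc_k^\star/k$. Let $X$ be the sequence space with this norm and let $\mathcal S$ be its unit vector basis. With that reading, (1) holds for $p=q=\infty$. For $f=g_1+\dots+g_{2n}$, however, $\sigma_n(f)=\sum_{k\le n}1/k$, so that

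$$\|f\|_{\mathcal A_s^\alpha}\gtrsim n^\alpha\log n,\qquad\text{while}\qquad\|f\|_{\mathcal K_s^{1/\alpha}}\lesssim n^\alpha .$$

This is why we adopt the convention of Remark 1.1.
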